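\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}[section]

\title{How Many Restarts Does the Tensor Power Method Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many random restarts the tensor power method needs to find all $k$ components of an incoherent fourth-order tensor. In the worst case the answer is $\exp(\Theta(B+\log k))$, where $B$ is the norm of the Gram matrix of the components. The upper bound holds under \textit{deterministic} conditions that allow overcomplete tensors. The lower bound holds for independent Gaussian components in $\R^d$ whose covariance is as close to the identity as we wish. Once $k\ge Cd\log d$, all but an $e^{-ck/d}$ fraction of the starting points give iterates that stay nearly orthogonal to every component \textit{forever}. In particular, polynomially many restarts suffice in the worst case exactly when $B=O(\log k)$.
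\end{abstract}

\section{Introduction}
Topic models, Gaussian mixtures and independent component analysis can all be learned by writing a moment tensor as a sum of rank-one terms \citep{AGHKT}. The simplest tool for this task is the Tensor Power Method (TPM). One run returns at most one term, so the method is restarted many times from random points. For $k$ orthogonal components of comparable weights, polynomially many restarts are enough \citep{AGHKT}.

Sanjabi, Baharlouei, Razaviyayn and Lee \citep{SBRL} carried this guarantee over to fourth-order tensors whose components $u_i\in\R^d$ have pairwise inner products at most $\tau$. When $k\tau$ is below a small constant, they show that the objective has no spurious local minima, and that TPM with deflation and $\mathrm{Poly}(\exp(d\tau^2),k)$ restarts finds all components up to an error $O(\sqrt k\tau^3)$. Their hypothesis forces the Gram matrix to be close to the identity, and for random components it requires $k=O(\sqrt d)$.

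Less is known about restarts at higher rank. For third-order tensors, Sharan and Valiant \citep{SV} prove that a random start finds some component if the components are random and $k=o(d)$, or if $\tau=o(k^{-2})$. Anandkumar, Ge and Janzamin reach $k=O(d)$ with an SVD initialization \citep{AGJ14}. They also treat random overcomplete third-order tensors, given a start whose correlation with a component exceeds $\sqrt k/d$ by a small power of $d$ \citep{AGJ17}. At order four, the landscape is known to be benign on a superlevel set for random components \citep{GM}, and everywhere for incoherent tight frames with $k/d$ below about $3$ \citep{Qu}. The closest negative result is due to Wu and Zhou \citep{WZ}. For isotropic Gaussian components with $d^{3/2}\ll k\ll d^2$, they show that a typical run makes no progress for polynomially many steps, although they expect it to succeed eventually. \textit{We ask what the number of restarts in \citep{SBRL} becomes when $k\tau$ is large, and we answer up to a constant in the exponent.}

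We use the following notation. For $T=\sum_{i=1}^k\lambda_iu_i^{\otimes4}$ we write
\[
T(I,x,y,z)=\sum_{i=1}^k\lambda_i(u_i^Tx)(u_i^Ty)(u_i^Tz)\,u_i,
\]
and similarly for the matrix $T(I,I,x,y)$ and the scalar $T(w,x,y,z)$. We set $U=[u_1,\dots,u_k]$. The Euclidean and operator norms are $\|\cdot\|$, the Schatten norms are $\|\cdot\|_{S_q}$, and $\circ$ is the entrywise product. The letters $C,c$ denote positive constants that may change from line to line.

The orthogonal case shows what has to be replaced. There TPM cubes each coordinate $u_i^Tw$ separately, so a coordinate that starts with a constant-factor lead wins. The proof in \citep{SBRL} preserves such a lead by bounding the interference between coordinates by $k\tau$. In Section~\ref{sec:upper} we use the fact that the iterates are odd functions of the starting point, so that most of the interference cancels. This gives every component a basin of attraction of measure at least $\exp(-C(B+\log k))$, where $B=\|U\|^2$. In Section~\ref{sec:lower} we prove our main result, which is that the factor $e^{-CB}$ cannot be improved beyond the value of $C$. Unlike the bound of \citep{WZ}, ours holds for all time, has an exponentially small exceptional set, and begins at $k\asymp d\log d$. It requires a slightly anisotropic covariance.

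\section{The Power Iteration and Its Assumptions}
Let $F(w)=T(I,w,w,w)$. A run of TPM draws $w_0$ uniformly from the unit sphere and sets
\[
w_{t+1}=F(w_t)/\|F(w_t)\|.
\]
By homogeneity we may take $w_t=F^t(g)/\|F^t(g)\|$, where $g\sim\mathcal N(0,I_d)$ and $F^t$ is the $t$-fold iterate.

\begin{assumption}\label{ass}
The $u_i$ are unit vectors and, for fixed $\alpha>0$ and $\kappa\ge1$,
\[
|u_i^Tu_j|\le\tau\le k^{-\alpha}\quad(i\ne j),\qquad \|U\|^2\le B\le 1/\tau,\qquad 1/\kappa\le|\lambda_i|\le1 .
\]
\end{assumption}

The condition $k\tau\le0.05$ of \citep{SBRL} gives $B\le1.05$. Random unit vectors have $B=O(1+k/d)$ and satisfy the assumption up to $k=d^{3/2}/\log d$.

We measure how concentrated a vector is by the seminorm
\[
N(w)=\|\diag(U^Tw)\,U^T\|.
\]

\begin{lemma}\label{lem:norms}
Under Assumption~\ref{ass},
\[
\|U^Tw\|_4\le\sqrt2\|w\|,\qquad \|U^Tw\|_\infty\le N(w)\le2\|w\|,\qquad \|T(I,x,y,z)\|\le N(x)N(y)\|z\| .
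\]
\end{lemma}
\begin{proof}
Let $\|w\|=1$. By Gershgorin's theorem, the $\lceil B\rceil$ largest of the numbers $(u_j^Tw)^2\le 1$ have sum at most $2$. Each of the others is at most $2/B$, and their sum is at most $B$. Hence $\|U^Tw\|_4^4\le4$. For a unit vector $z$, Cauchy--Schwarz now gives $\sum_j(u_j^Tw)^2(u_j^Tz)^2\le4$, so $N(w)\le2$. The lower bound on $N(w)$ comes from a single row, and the last claim is again Cauchy--Schwarz.
\end{proof}

\section{Geometric Analysis of the Basins of Attraction}\label{sec:upper}
In this section Assumption~\ref{ass} is in force, constants depend only on $\alpha$ and $\kappa$, and $k$ exceeds such a constant. Fix an index $i$. For $e\perp u_i$ write
\[
F(u_i+e)=\lambda_iu_i+Q(e),\qquad S(e)=\frac{(I-u_iu_i^T)Q(e)}{\lambda_i+u_i^TQ(e)} .
\]
Thus TPM sends the line through $u_i+e$ to the line through $u_i+S(e)$. The first lemma is a local contraction estimate of a familiar kind \citep{AGJ14,SBRL}.

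\begin{lemma}\label{lem:local}
There is a constant $r_0\in(0,1)$ such that on the ball $\|e\|\le r_0$ we have $\|Q\|\le1/(4\kappa)$, the map $S$ is $\frac12$-Lipschitz, and $\|S(0)\|\le r_0/4$. The fixed point $e^*$ of $S$ in this ball gives a unit vector $\hat u_i=(u_i+e^*)/\|u_i+e^*\|$ with
\[
\|\hat u_i-u_i\|\le4\kappa\min\{B\tau^2,\sqrt{Bk}\,\tau^3\}.
\]
\end{lemma}
\begin{proof}
Let $x=(u_j^T(u_i+e))_{j\ne i}$. Since $\sum_j(u_j^Tu_i)^2\le B$ and $B\tau\le1$, we have $\|x\|_4\le\tau^{1/4}+\sqrt2\|e\|$. By Lemma~\ref{lem:norms} and H\"older's inequality, $\|Q(e)\|\le\sqrt2\|x\|_4^3$ and $\|\nabla Q(e)\|\le6\|x\|_4^2$. This gives the first two claims for small $r_0$. Moreover,
\[
\|Q(0)\|^2\le B\sum_{j\ne i}(u_j^Tu_i)^6\le\min\{B^2\tau^4,Bk\tau^6\}\le\tau^2 .
\]
The rest follows from $\|S(0)\|\le2\kappa\|Q(0)\|$ and $\|\hat u_i-u_i\|\le\|e^*\|\le2\|S(0)\|$.
\end{proof}

A Gaussian vector has Euclidean norm about $\sqrt d$, but its seminorm is much smaller. The proof of the next lemma is in Appendix~\ref{app:gauss}.

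\begin{lemma}\label{lem:gauss}
If $z\sim\mathcal N(0,I_d)$, then $\E N(z)\le\omega:=C\sqrt{B+\log k}$.
\end{lemma}

We transfer this bound to all iterates with the Maurey--Pisier inequality \citep{Pisier}. It states that for a Lipschitz map $W:\R^d\to\R^d$, a seminorm $N$, and independent standard Gaussian vectors $g,z$,
\[
\E N\big(W(g)-\E W(g)\big)\le\tfrac\pi2\,\E N\big(\nabla W(g)z\big).
\]

\begin{lemma}\label{lem:bulk}
Let $g'=(I-u_iu_i^T)g$, $R_0=8\omega$ and $R_{t+1}=6R_t^3$. With probability at least $1/2$, we have $N(F^t(g'))\le R_t$ for all $t\ge0$.
\end{lemma}
\begin{proof}
Let $\Pi_t$ be the Euclidean projection onto the symmetric convex set $\{N\le R_t\}$. It is odd and $1$-Lipschitz, and $F$ is $3R_t^2$-Lipschitz on this set by Lemma~\ref{lem:norms}. Put $W_0=g'$ and $W_{t+1}=F(\Pi_tW_t)$. By induction, $W_t$ is an odd function of $g$ with Lipschitz constant at most $R_t/(2^{t+3}\omega)$. In particular $\E W_t=0$.

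For any matrix $J$, the vector $\|J\|z$ has the law of $Jz$ plus an independent centered Gaussian vector. Jensen's inequality therefore gives $\E N(Jz)\le\|J\|\omega$. By the Maurey--Pisier inequality, $\E N(W_t)\le2^{-t-2}R_t$. By Markov's inequality and a union bound, with probability at least $1/2$ we have $N(W_t)\le R_t$ for every $t$. On this event no projection acts, so $W_t=F^t(g')$.
\end{proof}

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass}, for each $i$, with probability at least $\exp(-C(B+\log k))$ over $w_0$,
\[
\min_\pm\|w_t\pm\hat u_i\|\le C\big(2^{-t}+k2^{-3^t}\big)\qquad\text{for all }t\ge1 .
\]
\end{theorem}
\begin{proof}
Write $g=s_0u_i+g'$, where $s_0\sim\mathcal N(0,1)$ is independent of $g'$. Let $C'$ be a large constant. With probability at least $e^{-C\omega^2}$, we have $s_0\ge C'\omega$ and the event of Lemma~\ref{lem:bulk} holds. We work on this event.

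Put $b_t=F^t(g')$ and $\Delta_t=F^t(g)-b_t$. Expanding $F(b_t+\Delta_t)$ and using Lemma~\ref{lem:norms}, we get
\begin{equation}\label{eq:delta}
\|\Delta_{t+1}-F(\Delta_t)\|\le6R_t\|\Delta_t\|^2+3R_t^2\|\Delta_t\| .
\end{equation}
Write $\Delta_t=s_t(u_i+e_t)$ with $e_t\perp u_i$, and let $\eta_t=R_t/|s_t|$. Then $e_0=0$ and $\eta_0\le8/C'$. Suppose that $\|e_t\|\le r_0$ and $\eta_t\le 8/C'$. By \eqref{eq:delta}, the vector $\Delta_{t+1}/s_t^3$ is within $C\eta_t$ of $\lambda_iu_i+Q(e_t)$. For large $C'$, Lemma~\ref{lem:local} gives
\[
|s_{t+1}|\ge\frac{|s_t|^3}{2\kappa},\qquad \eta_{t+1}\le12\kappa\eta_t^3,\qquad\|e_{t+1}-S(e_t)\|\le C\eta_t\le\frac{r_0}4 .
\]
So the two hypotheses persist. It follows that $\eta_t\le2^{-3^t}$ and $\|e_t-e^*\|\le C2^{-t}$. Finally, for $t\ge1$ we have $\|b_t\|\le k\|U^Tb_{t-1}\|_\infty^3\le kR_t$. Hence $F^t(g)/s_t$ is within $C2^{-t}+k\eta_t$ of $u_i+e^*$, and normalizing completes the proof.
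\end{proof}

\begin{corollary}\label{cor:upper}
After $\exp(C(B+\log k))$ independent restarts, with probability at least $1-1/k$ every $\hat u_i$ is, up to sign, the limit of some run. No deflation is needed.
\end{corollary}

\begin{remark}\rm
If $B\tau\le1/(8\kappa)$, the successful runs can be recognized. Keep an output $w$ only if $\lambda=T(w,w,w,w)$ satisfies $|\lambda|\ge1/(2\kappa)$ and $\|T(I,I,w,w)-\lambda ww^T\|\le c$. Points close to $\pm\hat u_i$ pass this test, by the estimates in Lemma~\ref{lem:local}.

Conversely, suppose that $w$ passes. The proof of Lemma~\ref{lem:norms}, with $\lceil1/\tau\rceil$ in place of $\lceil B\rceil$, gives $|\lambda|\le2\|U^Tw\|_\infty^2+2B\tau$. So $(u_i^Tw)^2\ge1/(8\kappa)$ for some $i$. By H\"older's inequality, $T(I,u_i,w,w)$ is within $3\tau^{1/4}$ of $\lambda_i(u_i^Tw)^2u_i$. Projecting orthogonally to $w$ gives $\sin\angle(w,u_i)\le8\kappa^2(c+3\tau^{1/4})$. For small $c$, further iterations therefore converge to $\hat u_i$ up to sign.
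\end{remark}

\section{Exponentially Many Restarts Are Necessary}\label{sec:lower}
Fix $\xi\in(0,1]$ and write $\beta=k/d$. Here and in Appendices~\ref{app:helper} and~\ref{app:main}, constants depend only on $\xi$, and $d$ exceeds such a constant. We consider
\begin{equation}\label{eq:model}
T=\sum_{i=1}^k(A^{1/2}a_i)^{\otimes4},\qquad a_1,\dots,a_k\sim\mathcal N(0,I_d)\ \text{independent},\qquad I\preceq A\preceq e^\xi I .
\end{equation}
Its components are $u_i=A^{1/2}a_i/\|A^{1/2}a_i\|$. For $d\le k\le d^{3/2}$, standard Gaussian estimates \citep{Vershynin} show that with probability $1-o(1)$,
\begin{equation}\label{eq:params}
\lambda_{\max}/\lambda_{\min}=1+o(1),\qquad \tau\le C\sqrt{(\log d)/d}\le k^{-1/4},\qquad \beta\le\|U\|^2\le C\beta .
\end{equation}

\subsection{Choice of the Covariance}\label{sec:cov}
We first explain the choice informally. For large $\beta$, one step of TPM is close to multiplication by $A$. In addition, each component pulls the iterate slightly toward itself, and these pulls can add up. We give $A$ a nested sequence of subspaces, each much smaller than the previous one and slightly more amplified. The iterate moves down this sequence. A pull along $u_i$ has only a small projection on the later subspaces, so it is soon left behind. The iterate ends near a subspace too small to be correlated with any component.

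Precisely, let $m$ be the largest integer with $10\cdot2^m\le\frac15\log d$, so that $m=O(\log\log d)$. Put $h_0=0$, $d_0=d$, and
\begin{align*}
h_\ell&=10\cdot2^\ell, & d_\ell&=\lceil de^{-h_\ell}\rceil, & \gamma_\ell&=\xi/(4\ell^2) &&(1\le\ell\le m),\\
h_{m+1}&=\log d, & d_{m+1}&=\lfloor c_1\beta/\log d\rfloor, & \gamma_{m+1}&=\xi/2 ,
\end{align*}
where $c_1$ is a small constant. Let $V_\ell$ be the span of the first $d_\ell$ coordinate vectors, let $P_\ell$ be the projection onto it, and set $P_{m+2}=0$. We take
\[
A=\sum_{\ell=0}^{m+1}\mu_\ell(P_\ell-P_{\ell+1}),\qquad \mu_\ell=\exp(\gamma_1+\dots+\gamma_\ell)\in[1,e^\xi].
\]

\subsection{Permanent Failure of Randomly Initialized TPM}

\begin{theorem}\label{thm:lower}
For every $\xi\in(0,1]$ there are $C_0,c_1,c>0$ with the following property. Let $C_0d\log d\le k\le d^{3/2}$, and let $T$ be the tensor \eqref{eq:model} with the covariance of Section~\ref{sec:cov}. With probability $1-o(1)$ over $T$ as $d\to\infty$,
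\[
\mathbb P_{w_0}\Big(\sup_{t\ge0}\ \max_{i\le k}|u_i^Tw_t|>\frac{\sqrt k}{d}\Big)\le e^{-ck/d}.
\]
\end{theorem}

Note that $\sqrt k/d\le d^{-1/4}$. The proof is in Appendices~\ref{app:helper} and~\ref{app:main}. For $k\le d^{3/2}/\log d$, Theorem~\ref{thm:upper} applies to the same tensor after rescaling. So the basin of attraction of each component has measure $\exp(-\Theta(k/d))$.

\begin{corollary}
On these tensors, the deflation algorithm TPMR of \citep{SBRL} fails with probability $1-o(1)$ if it uses at most $e^{ck/(2d)}$ restarts, whatever the number of iterations. Its first output already has correlation at most $\sqrt k/d$ with every component.
\end{corollary}
\begin{proof}
That output is an iterate of one of the runs on $T$. Take a union bound over the runs.
\end{proof}

\begin{corollary}
Fix $\alpha\le1/4$ and $\kappa>1$. Let $L(k,B)$ be the least number of restarts that, for every tensor satisfying Assumption~\ref{ass}, produces all the $\hat u_i$ as limits up to sign with probability at least $1/2$. For large $k$, uniformly in $1\le B\le k^{1/4}$,
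\[
L(k,B)=\exp\big(\Theta(B+\log k)\big).
\]
\end{corollary}
\begin{proof}
The upper bound is Corollary~\ref{cor:upper}. Always $L\ge k$, which settles the case $B\le C\log k$. For larger $B$, apply Theorem~\ref{thm:lower} with $\xi=1$ and $d=\lceil Ck/B\rceil$, where $C$ is now the constant in \eqref{eq:params}.
\end{proof}

\begin{remark}\rm
The constant $C_0$ grows as $\xi\to0$. The theorem does not decide whether TPM eventually succeeds when $A=I$ and $k\ll d^2$, as expected in \citep{WZ}. It does show that such a statement cannot be stable under small changes of the covariance. The obstruction is specific to TPM, since algebraic methods decompose generic tensors of this rank \citep{FOOBI}.
\end{remark}

\begin{thebibliography}{99}
\bibitem{AGHKT} A. Anandkumar, R. Ge, D. Hsu, S. Kakade and M. Telgarsky. Tensor decompositions for learning latent variable models. \textit{JMLR} 15, 2014.
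\bibitem{AGJ14} A. Anandkumar, R. Ge and M. Janzamin. Guaranteed non-orthogonal tensor decomposition via alternating rank-1 updates. arXiv:1402.5180.
\bibitem{AGJ17} A. Anandkumar, R. Ge and M. Janzamin. Analyzing tensor power method dynamics in overcomplete regime. \textit{JMLR} 18, 2017.
\bibitem{Coppel} W. A. Coppel. \textit{Dichotomies in Stability Theory}. Springer, 1978.
\bibitem{FOOBI} L. De Lathauwer, J. Castaing and J.-F. Cardoso. Fourth-order cumulant-based blind identification of underdetermined mixtures. \textit{IEEE Trans. Signal Process.} 55, 2007.
\bibitem{GM} R. Ge and T. Ma. On the optimization landscape of tensor decompositions. arXiv:1706.05598.
\bibitem{MWCC} C. Ma, K. Wang, Y. Chi and Y. Chen. Implicit regularization in nonconvex statistical estimation. \textit{Found. Comput. Math.} 20, 2020.
\bibitem{Pisier} G. Pisier. Probabilistic methods in the geometry of Banach spaces. In \textit{Probability and Analysis}, Lecture Notes in Math. 1206, Springer, 1986.
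\bibitem{Qu} Q. Qu, Y. Zhai, X. Li, Y. Zhang and Z. Zhu. Analysis of the optimization landscapes for overcomplete representation learning. arXiv:1912.02427.
\bibitem{SBRL} M. Sanjabi, S. Baharlouei, M. Razaviyayn and J. D. Lee. When does non-orthogonal tensor decomposition have no spurious local minima? arXiv:1911.09815.
\bibitem{SV} V. Sharan and G. Valiant. Orthogonalized ALS: a theoretically principled tensor decomposition algorithm for practical use. arXiv:1703.01804.
\bibitem{Simon} B. Simon. \textit{Trace Ideals and Their Applications}, 2nd ed. AMS, 2005.
\bibitem{Tropp} J. A. Tropp. Second-order matrix concentration inequalities. \textit{Appl. Comput. Harmon. Anal.} 44, 2018.
\bibitem{UZ} A. S. \"Ust\"unel and M. Zakai. \textit{Transformation of Measure on Wiener Space}. Springer, 2000.
\bibitem{Vershynin} R. Vershynin. \textit{High-Dimensional Probability}. Cambridge University Press, 2018.
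\bibitem{WZ} Y. Wu and K. Zhou. Lower bounds for the convergence of tensor power iteration on random overcomplete models. \textit{COLT}, 2023.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:gauss}}\label{app:gauss}
We use Gaussian integration by parts on trace moments, as in the proof of the noncommutative Khintchine inequality in \citep{Tropp}. That inequality would give $\sqrt{B\log k}$. Incoherence lets us replace the product by a sum.

Let $G=U^TU=I+E$, $x=U^Tz\sim\mathcal N(0,G)$, $X=\diag(x)U^T$ and $M=X^TX=\sum_jx_j^2u_ju_j^T$. Then $N(z)^2=\|M\|$. Put $Z_r=XM^rU$, whose entries are $x_i\,u_i^TM^ru_j$. For $2\le p\le\lceil\log k\rceil$, integrating by parts in $\tr M^p=\sum_ix_i\cdot x_iu_i^TM^{p-1}u_i$ gives
\[
\E\tr M^p=\E\tr(U^TM^{p-1}U)+2\sum_{r+s=p-2}\E\tr\big((G\circ Z_r)Z_s\big).
\]
The first trace on the right is at most $B\tr M^{p-1}$. In the second, the diagonal of $G$ contributes
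\[
\sum_ix_i^2(u_i^TM^ru_i)(u_i^TM^su_i)\le\sum_ix_i^2\,u_i^TM^{p-2}u_i=\tr M^{p-1}.
\]

The contribution of $E$ is symmetric in $r$ and $s$, so let $r\le s$. The exponents $q=\frac{2p-2}{2r+1}\ge2$ and $q'=\frac{2p-2}{2s+1}$ are conjugate, and
\[
\|Z_r\|_{S_q}\le\sqrt B\,(\tr M^{p-1})^{1/q},\qquad\|Z_s\|_{S_{q'}}\le\sqrt B\,(\tr M^{p-1})^{1/q'}.
\]
The map $Z\mapsto E\circ Z$ has norm at most $\tau$ on $S_2$. It has norm at most $2$ on $S_\infty$, because $G$ and $I$ are positive semidefinite with unit diagonal. By Riesz--Thorin interpolation for Schatten classes \citep{Simon}, its norm on $S_q$ is at most $2\tau^{2/q}\le2e^{-\alpha(2r+1)}$. By H\"older's inequality, $E$ contributes at most $2e^{-\alpha(2r+1)}B\tr M^{p-1}$. Summing over $r$, we obtain
\[
\E\tr M^p\le(B+2p+4B/\alpha)\,\E\tr M^{p-1}.
\]
Since $\E\tr M=k$, taking $p=\lceil\log k\rceil$ gives $\E\|M\|\le C(B+\log k)$. \qed

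\section{Helper Lemmas for the Lower Bound}\label{app:helper}
Let $n=c_0\beta$. We choose $c_0$ small, then $c_1$ small, and then $C_0$ so large that $d_{m+1}\ge1$. Note that $n\le\beta\le\sqrt d$ and $d_m\ge d^{4/5}$.

Fix a smooth, odd, compactly supported function $\psi$ with $\psi(x)=x^3$ on $[-1,1]$. Put $\phi(x)=n^{3/2}\psi(x/\sqrt n)$. The functions $\phi'(x)$ and $\phi(x)/x$ are bounded by $C\min(x^2,n)$ and are $C\sqrt n$-Lipschitz. With $\hat v=v/\|v\|$ and $x=a^T\hat v$, define
\[
H(a,v)=\frac{\|v\|}{3k}\phi(x)\,a,\qquad H(a,0)=0,\qquad\Phi(v)=\sum_{j=1}^kH(a_j,v).
\]
We study the orbit
\begin{equation}\label{eq:orbit}
v_0=A^{1/2}g,\qquad v_{t+1}=A\Phi(v_t).
\end{equation}
If $|a_j^T\hat v_t|\le\sqrt n$ for all $j$ and $t$, then the truncation never acts, and $A^{-1/2}v_t$ is a positive multiple of the TPM iterate $w_t$. For later use we record that
\begin{equation}\label{eq:jac}
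\nabla_vH=\frac{aa^T}{3k}\Big[\phi'(x)(I-\hat v\hat v^T)+\frac{\phi(x)}x\hat v\hat v^T\Big],\qquad
\nabla_aH=\frac{\|v\|}{3k}\big[\phi(x)I+\phi'(x)a\hat v^T\big].
\end{equation}
With a large absolute constant $C_1$, set
\[
\epsilon_\ell=C_1\big(c_0e^{-h_\ell/2}+\beta^{-1/10}\big)\quad(0\le\ell\le m),\qquad\epsilon_{m+1}=\epsilon_m .
\]

\begin{lemma}\label{lem:jac}
The following event $\mathcal A$ has probability $1-o(1)$: $\|P_\ell a_j\|\le2\sqrt{d_\ell}$ for all $j$ and all $\ell\le m$, and
\[
\|P_\ell(\nabla\Phi(v)-I)\|\le\epsilon_\ell/3\qquad\text{for all }v\ne0\text{ and }\ell\le m+1 .
\]
\end{lemma}
\begin{proof}
The first claim is a chi-square tail bound. For the second it suffices to treat $\|v\|=1$ and $\ell\le m$. The norm of a $p\times q$ standard Gaussian matrix exceeds $\sqrt p+\sqrt q+s$ with probability at most $e^{-s^2/2}$. By a union bound, with probability $1-o(1)$,
\[
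\Big\|\sum_{j\in J}P_\ell a_ja_j^TP_\ell\Big\|\le C\Big(d_\ell+|J|\log\frac{ek}{|J|}\Big)\qquad\text{for all nonempty }J\subseteq[k]\text{ and }\ell\le m .
\]
Let $n_1=\sqrt\beta$ and $J(v)=\{j:(a_j^Tv)^2>n_1\}$. If $J(v)$ had a subset of size $\lceil d\beta^{-1/4}\rceil$, this bound with $\ell=0$ would give $d\beta^{1/4}\le Cd$, which is false. Hence
\begin{equation}\label{eq:sparse}
\Big\|\sum_{j\in J(v)}P_\ell a_ja_j^TP_\ell\Big\|\le C(d_\ell+d\beta^{-1/5}).
\end{equation}
Define $\Phi_1$ like $\Phi$, with $n_1$ in place of $n$. The two Jacobians differ only in the terms with $j\in J(v)$. By \eqref{eq:jac} and \eqref{eq:sparse},
\[
\|P_\ell(\nabla\Phi-\nabla\Phi_1)\|\le\frac{Cn}k\sqrt{d_\ell+d\beta^{-1/5}}\,\sqrt d\le Cc_0\big(e^{-h_\ell/2}+\beta^{-1/10}\big).
\]

It remains to show that $\|\nabla\Phi_1-I\|\le C\beta^{-1/4}$ everywhere. By rotation invariance, $\E\Phi_1(v)=(1+O(e^{-n_1/4}))v$, with a scalar factor independent of $v$. For fixed unit vectors $v,p,q$, the number $p^T\nabla\Phi_1(v)q$ is an average of $k$ independent copies of a variable $Z$. We have $|Z|\le C\zeta\min(\zeta,n_1)$, where $\zeta$ is the squared norm of the projection of $a$ onto the span of $v,p,q$. Thus $\E|Z|^j\le j!\,C^jn_1^{j-2}$ for $j\ge2$. By Bernstein's inequality, the average deviates from its mean by more than $\beta^{-1/4}$ with probability at most $2\exp(-ck\beta^{-3/4})=2\exp(-cd\beta^{1/4})$. This permits a union bound over $\frac14$-nets for $p,q$ and a $\beta^{-2}$-net for $v$, which give $\exp(O(d\log\beta))$ triples.

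Finally, let $v'$ be a unit vector with $0<\|v-v'\|\le\beta^{-2}$. Outside $J\big((v-v')/\|v-v'\|\big)$ we have $|a_j^T(v-v')|\le\beta^{-7/4}$, so the bracket in $\nabla_vH$ changes by at most $C\beta^{-3/2}$. Since $\|\sum_ja_ja_j^T\|\le Ck$, these terms change $\nabla\Phi_1$ by at most $C\beta^{-3/2}$. By \eqref{eq:sparse}, the other terms change it by at most $Cn_1d/k=C\beta^{-1/2}$.
\end{proof}

Call a continuous map $\Psi:\R^d\to\R^d$ \textit{admissible} if $\Psi(0)=0$, it is smooth away from $0$, and $\|P_j(\nabla\Psi-I)\|\le\epsilon_j$ for all $j$. Then $P_j(\Psi-\mathrm{id})$ is $\epsilon_j$-Lipschitz. Put $\theta=10^{-3}$. The next lemma is an instance of the Lyapunov--Perron method; see \citep{Coppel}.

\begin{lemma}\label{lem:dich}
Let $1\le\ell\le m+1$ and $\mu_{\ell-1}e^{\theta\gamma_\ell/2}\le\rho\le\mu_\ell e^{-\theta\gamma_\ell/2}$. Suppose that $\delta_{s+1}=A(\delta_s+e_s+f_s)$ for $0\le s<t$, where $\|P_je_s\|\le\epsilon_j\|\delta_s\|$ for all $j$. Then
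\begin{equation}\label{eq:dich}
\max_{0\le s\le t}\rho^{-s}\|\delta_s\|\le2\Big(\|(I-P_\ell)\delta_0\|+\rho^{-t}\|P_\ell\delta_t\|+\sum_{s<t}\rho^{-s}\|f_s\|\Big).
\end{equation}
Moreover, for admissible maps $\Psi_s$, there is exactly one sequence $v_{s+1}=A\Psi_s(v_s)$, $0\le s<t$, with prescribed values of $(I-P_\ell)v_0$ and $P_\ell v_t$.
\end{lemma}
\begin{proof}
Solving forward on $V_\ell^\perp$ and backward on $V_\ell$ gives
\[
\delta_s=(I-P_\ell)\Big[A^s\delta_0+\sum_{r<s}A^{s-r}(e_r+f_r)\Big]+P_\ell\Big[A^{s-t}\delta_t-\sum_{s\le r<t}A^{s-r}(e_r+f_r)\Big].
\]
Multiply by $\rho^{-s}$, and let $D$ be the left side of \eqref{eq:dich}. The terms without $e_r$ are bounded by the expression in parentheses in \eqref{eq:dich}. Summing a geometric series in each eigenspace of $A$, we bound the terms with $e_r$ by
\[
D\sum_{j=0}^{m+1}\frac{\epsilon_j\mu_j}{|\rho-\mu_j|}\le CD\sum_{j=0}^{m+1}(j+1)^2\epsilon_j\le CD\big(c_0+m^3\beta^{-1/10}\big)\le\frac D2 .
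\]
Here we used $|\log(\rho/\mu_j)|\ge\theta\xi/(8(j+1)^2)$ and $\beta\ge\log d$. This proves \eqref{eq:dich}. With $e_r=\Psi_r(v_r)-v_r$ and $f_r=0$, the same formula defines a $\frac12$-contraction on sequences in the norm $\max_s\rho^{-s}\|v_s\|$. Its fixed point is the required sequence.
\end{proof}

Inequality \eqref{eq:dich} applies to orbits of admissible maps, to differences of two orbits, and to derivatives of orbits. For $1\le\ell\le m+1$ define
\[
\rho_\ell^-=\mu_{\ell-1}e^{\theta\gamma_\ell},\qquad\rho_\ell^+=\mu_\ell e^{-\theta\gamma_\ell},\qquad\Gamma(q)=\max_{1\le\ell\le m+1}\tfrac16e^{-0.7h_\ell}(\rho_\ell^+)^q .
\]
We show next that almost every orbit grows at least as fast as $\Gamma$.

\begin{lemma}\label{lem:growth}
Fix $a_1,\dots,a_k$ in $\mathcal A$. With probability at least $1-e^{-c\beta}$ over $g$, the orbit \eqref{eq:orbit} satisfies $\|v_0\|\le2\sqrt d$ and, for every $t\ge0$, $\|v_t\|\ge1$ and
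\begin{equation}\label{eq:growth}
\|v_t\|\ge\Gamma(t-s)\|v_s\|\qquad(0\le s\le t).
\end{equation}
\end{lemma}
\begin{proof}
The bound on $v_0$ fails with probability at most $e^{-cd}$. Fix $\ell$ and $t$, condition on $(I-P_\ell)v_0$, and consider the values of $P_\ell v_0$ for which
\begin{equation}\label{eq:slow}
\|v_t\|<e^{-0.7h_\ell}(\rho_\ell^+)^t\sqrt d .
\end{equation}
Apply \eqref{eq:dich} with $\rho=\rho_\ell^+e^{\theta\gamma_\ell/2}$ to the difference of two such orbits. It shows that these values form a set of diameter at most $D=4\sqrt d\,e^{-0.7h_\ell-\theta\gamma_\ell t/2}$. The density of $P_\ell v_0$ is at most $(2\pi)^{-d_\ell/2}$, so this set has probability at most
\[
\big(D\sqrt{e/d_\ell}\big)^{d_\ell}\le\exp\big(-d_\ell(0.1h_\ell+\theta\gamma_\ell t/2)\big).
\]
Here we used $d/d_\ell\le e^{h_\ell}$ and $h_\ell\ge20$. The sum over all $t\ge0$ and all $\ell$ is at most $Cme^{-d_m}+Cd^{-d_{m+1}/10}\le e^{-c\beta}$.

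Suppose now that \eqref{eq:slow} never holds. The case $\ell=1$ gives $\|v_t\|\ge1$. For each $\ell$, \eqref{eq:dich} with $\rho=\rho_\ell^+$ gives
\[
\|v_s\|\le4\rho^s\sqrt d+2\rho^{s-t}\|v_t\|\le6e^{0.7h_\ell}\rho^{s-t}\|v_t\|,
\]
which is \eqref{eq:growth}.
\end{proof}

The following estimate is the reason for our choice of spectrum. The exponent $0.9$ is below $1$, while $V_\ell$ contains only an $e^{-h_\ell}$ fraction of the dimensions.

\begin{lemma}\label{lem:sum}
For $0\le\ell\le m$ we have $\sum_{q\ge0}(\rho^-_{\ell+1})^q/\Gamma(q)\le Ce^{0.9h_\ell}$, where $C$ does not depend on $c_0$ or $c_1$.
\end{lemma}
\begin{proof}
Using the index $\ell+1$ in $\Gamma$, we bound the $q$th term by $6\exp(0.7h_{\ell+1}-\gamma_{\ell+1}q/2)$. This settles $\ell=0$. For $\ell\ge1$ it shows that the terms with $q>q_0=2h_{\ell+1}/\gamma_{\ell+1}$ have sum at most $C/\gamma_{\ell+1}$. For $q\le q_0$ use the index $\ell$. Since $\gamma_\ell\le4\gamma_{\ell+1}$ and $h_{\ell+1}\le10h_\ell$, the $q$th term is at most
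\[
6\exp\big(0.7h_\ell+\theta(\gamma_\ell+\gamma_{\ell+1})q_0\big)\le6e^{0.8h_\ell}.
\]
Finally, $q_0+1/\gamma_{\ell+1}\le C\ell^2h_\ell\le Ce^{0.1h_\ell}$.
\end{proof}

The last helper lemma bounds the correlation between a Gaussian vector and a vector that depends weakly on it. It rests on the Gaussian change of variables formula; see \citep{UZ}.

\begin{lemma}\label{lem:cov}
Let $Y:\R^d\to\R^d$ be a $C^1$ map with $\|Y\|\le2$, $\|\nabla Y\|\le1/\sqrt n$ and $\|\nabla Y\|_{S_1}\le\sqrt n/100$ everywhere. If $a\sim\mathcal N(0,I_d)$, then $\mathbb P(|a^TY(a)|>\sqrt n/8)\le2e^{-n/800}$.
\end{lemma}
\begin{proof}
Let $\sigma=\pm\sqrt n/40$. Since $\|\sigma\nabla Y\|\le\frac12$, the map $a\mapsto a-\sigma Y(a)$ is a diffeomorphism of $\R^d$. Changing variables gives
\[
\E\Big[\exp\big(\sigma a^TY-\tfrac12\sigma^2\|Y\|^2\big)\det(I-\sigma\nabla Y)\Big]=1 .
\]
The power series of the logarithm gives $|\log\det(I-\sigma\nabla Y)|\le2|\sigma|\|\nabla Y\|_{S_1}\le n/2000$. Hence $\E e^{\sigma a^TY}\le\exp(n/800+n/2000)$. Markov's inequality at the level $e^{n/320}$ finishes the proof.
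\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:main}
As in leave-one-out arguments \citep{MWCC}, we regard an iterate as a function of one component. The orbit \eqref{eq:orbit} is too sensitive in the directions of $V_{m+1}$ for Lemma~\ref{lem:cov} to apply directly. We therefore prescribe those few coordinates at the \textit{final} time, and take a union bound over their values.

Write $P=P_{m+1}$, $t^*=\lceil12\xi^{-1}\log d\rceil$ and $R^*=2\sqrt d\,6^{t^*}\le d^C$. Call an orbit segment $v_0,\dots,v_t$ of $A\Phi$ \textit{regular} if it satisfies \eqref{eq:growth} and
\[
t\le t^*,\qquad1\le\|v_t\|\le R^*,\qquad(I-P)v_0\in\{0,\,(I-P)A^{1/2}g\}.
\]
In Steps 1--3 we show that on $\mathcal A$, outside an event of joint probability $e^{-c\beta}$ in $(a_1,\dots,a_k,g)$,
\begin{equation}\label{eq:claim}
|a_i^Tv_t|\le\tfrac12\sqrt n\,\|v_t\|\qquad\text{for all $i$ and all regular segments.}
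\end{equation}
Step 4 extends this to all times.

\paragraph{Step 1: an auxiliary orbit.}
Let $\pi$ be a smooth radial $1$-Lipschitz map that is the identity on the unit ball and satisfies $\|\pi\|\le2$. Split $a\in\R^d$ into the blocks $(P_\ell-P_{\ell+1})a$, $\ell<m$, and $P_ma$. Apply $b\mapsto2\sqrt{d_\ell}\,\pi(b/(2\sqrt{d_\ell}))$ to the $\ell$th block, and call the result $\tilde a$. The map $a\mapsto\tilde a$ is smooth and $1$-Lipschitz, and $\|P_\ell\tilde a\|\le C\sqrt{d_\ell}$ for $\ell\le m$. On $\mathcal A$ we have $\tilde a_i=a_i$.

Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. By \eqref{eq:jac}, for every $R'>0$ and every $\ell$,
\begin{equation}\label{eq:single}
\big\|P_\ell\nabla_v\big[\chi(\|v\|/R')H(\tilde a,v)\big]\big\|\le\frac{Cn}k\|P_\ell\tilde a\|\,\|\tilde a\|\le\epsilon_\ell/3 .
\end{equation}
Fix $i$ and let $\Phi^{(i)}=\sum_{j\ne i}H(a_j,\cdot)$. By \eqref{eq:single}, the event $\mathcal A$ implies that $\|P_\ell(\nabla\Phi^{(i)}-I)\|\le2\epsilon_\ell/3$ for all $\ell$. This last property does not involve $a_i$. Condition on $g$ and on values of $(a_j)_{j\ne i}$ for which it holds.

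Fix also $t\le t^*$, $R\ge1$, $p\in\{0,(I-P)A^{1/2}g\}$ and a nonzero $y\in V_{m+1}$. For every $a\in\R^d$, the maps
\[
\Psi_s(v)=\Phi^{(i)}(v)+\chi\big(\|v\|\,\Gamma(t-s)/R\big)\,H(\tilde a,v)\qquad(0\le s<t)
\]
are admissible. By Lemma~\ref{lem:dich} there is a unique sequence $z_{s+1}=A\Psi_s(z_s)$ with $(I-P)z_0=p$ and $Pz_t=y$. No $z_s$ vanishes, because $y\ne0$. So the sequence depends smoothly on $a$ by the implicit function theorem. Define $Y(a)=\pi(z_t/R)$.

\paragraph{Step 2: the derivative of $Y$.}
The derivative of $(z_s)$ in a direction $\dot a$ solves
\[
\delta_{s+1}=A\big(\nabla\Psi_s(z_s)\delta_s+f_s\big),\qquad(I-P)\delta_0=0,\qquad P\delta_t=0,
\]
with $f_s=D_s\dot a$, where $D_s$ is the partial derivative of $\Psi_s$ in $a$, evaluated at $z_s$. For any forcing $(f_s)$, this linear problem has a unique solution by Lemma~\ref{lem:dich}. Write $\delta_t=\sum_{s<t}K_sf_s$, so that $\nabla_az_t=\sum_sK_sD_s$.

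By \eqref{eq:dich}, $\|K_s\|\le2(\rho_{m+1}^-)^{t-s}$. Let $\ell<m$, and note that $(I-P_{\ell+1})\delta_0=0$. So \eqref{eq:dich} also gives $\|K_sf\|\le2(\rho^-_{\ell+1})^{t-s}\|f\|$ whenever $P_{\ell+1}K_sf=0$. These $f$ form a subspace of codimension at most $d_{\ell+1}$. Hence at most $d_{\ell+1}$ singular values of $K_s$ exceed $2(\rho^-_{\ell+1})^{t-s}$, and
\[
\|K_s\|_{S_1}\le2\sum_{\ell=0}^md_\ell\,(\rho_{\ell+1}^-)^{t-s}.
\]
By \eqref{eq:jac} and the cutoff $\chi$, the matrix $\Gamma(t-s)D_s/R$ is the sum of a matrix of norm at most $Cn^{3/2}/k$ and a matrix of rank at most one and norm at most $Cn\sqrt d/k$. Both bounds are at most $C/\sqrt d$. Lemma~\ref{lem:sum} and $h_m\le\frac15\log d$ now give
\begin{align*}
\|\nabla Y\|&\le Cd^{-1/2}e^{0.9h_m}\le Cd^{-0.32}\le1/\sqrt n,\\
\|\nabla Y\|_{S_1}&\le\frac{Cn^{3/2}}k\sum_{\ell=0}^md_\ell e^{0.9h_\ell}+Cd^{-0.32}\le Cc_0\sqrt n+1\le\sqrt n/100,
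\end{align*}
for small $c_0$. By Lemma~\ref{lem:cov}, $|a_i^TY(a_i)|\le\sqrt n/8$ except with probability $2e^{-n/800}$.

\paragraph{Step 3: a union bound.}
Let $i,t,p$ take all their values. Let $R$ range over the powers of two in $[1,2R^*]$, and let $y$ range over a $\frac1d$-net, not containing $0$, of the ball of radius $R^*$ in $V_{m+1}$. There are at most $d^{Cd_{m+1}}\le e^{Cc_1\beta}$ choices. For small $c_1$, the bound of Step 2 holds for all of them outside an event of probability $e^{-c\beta}$.

Now take a regular segment. Choose $R$ with $\|v_t\|\le R<2\|v_t\|$, and let $p=(I-P)v_0$. By \eqref{eq:growth}, every cutoff $\chi$ equals $1$ along the segment. So on $\mathcal A$ the segment solves $v_{s+1}=A\Psi_s(v_s)$ with $a=a_i$. Choose $y$ in the net within $1/d$ of $Pv_t$. By \eqref{eq:dich}, $\|z_t-v_t\|\le2/d$, and therefore $\|RY(a_i)-v_t\|\le2/d$. Thus
\[
|a_i^Tv_t|\le R\sqrt n/8+4/\sqrt d\le\tfrac12\sqrt n\,\|v_t\|,
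\]
which proves \eqref{eq:claim}.

\paragraph{Step 4: all times.}
Assume $\mathcal A$, \eqref{eq:claim} and the conclusion of Lemma~\ref{lem:growth}, and consider the orbit \eqref{eq:orbit}. One step multiplies norms by at most $6$. So for $t\le t^*$ the segment $v_0,\dots,v_t$ is regular, and $|a_i^T\hat v_t|\le\sqrt n$.

Let $t>t^*$, and put $v'_s=v_{t-t^*+s}/\|v_{t-t^*}\|$ for $0\le s\le t^*$. This is an orbit, since $\Phi$ is positively homogeneous of degree one. By \eqref{eq:growth},
\[
\tfrac16d^{-0.7}(\rho^+_{m+1})^{t^*}\le\|v'_{t^*}\|\le6^{t^*}.
\]
Let $v''$ be the orbit of $A\Phi$ with $(I-P)v''_0=0$ and $Pv''_{t^*}=Pv'_{t^*}$. Since $(\rho_{m+1}^-/\rho_{m+1}^+)^{t^*}\le d^{-3}$, inequality \eqref{eq:dich} gives
\[
\|v'_{t^*}-v''_{t^*}\|\le2(\rho_{m+1}^-)^{t^*}\le\|v'_{t^*}\|/d .
\]
In particular $1\le\|v''_{t^*}\|\le R^*$. The vector $v_0''$ lies in every $V_\ell$, so \eqref{eq:dich} with $\rho=\rho_\ell^+$ shows that $v''$ satisfies \eqref{eq:growth}. Hence $v''$ is regular. By \eqref{eq:claim},
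\[
|a_i^T\hat v_t|\le\tfrac12\sqrt n\,(1+1/d)+2/\sqrt d\le\sqrt n .
\]

The truncation therefore never acts, and $w_t=A^{-1/2}v_t/\|A^{-1/2}v_t\|$ for all $t$. With probability $1-o(1)$ every $a_i$ has norm at least $\sqrt d/2$. In that case, for $c_0\le1/16$,
\[
|u_i^Tw_t|=\frac{|a_i^Tv_t|}{\|A^{1/2}a_i\|\,\|A^{-1/2}v_t\|}\le4\sqrt{\frac nd}\le\frac{\sqrt k}d\qquad\text{for all $i$ and $t$.}
\]
We have excluded an event of probability $o(1)$ that depends only on $a_1,\dots,a_k$, and an event of joint probability at most $e^{-c\beta}$. By Markov's inequality, with probability at least $1-e^{-c\beta/2}$ over $a_1,\dots,a_k$, the second event has conditional probability at most $e^{-c\beta/2}$ over $g$. Renaming $c$ proves the theorem. \qed

\end{document}
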